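# How Much Heterogeneity Can the Fused-Lasso Create? A Sharp Exponent for Joint Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint modeling, regressions on $C$ strata are coupled by penalizing the differences between their coefficients. We ask by what factor the largest difference between strata in the fused fit can exceed the largest difference between the separate fits. We study the worst case over data and tuning, for least squares with a fixed number of covariates and Gram matrices in a fixed compact class of positive definite matrices. If one rescaling of the covariates makes all these matrices strictly diagonally dominant, the factor is bounded. If no rescaling makes them all weakly dominant, then for strata of equal size the adaptive clique penalty has a factor of exact order $C^{1/q_*}$, where $q_*>2$ is determined by a finite-dimensional inequality. No graph or weighting has a larger order, and relaxing the unweighted clique fit gives the same order. In contrast, the factor stays bounded for the unrelaxed, unweighted clique and for every star graph. The amplification by adaptive weights persists in linear and logistic models, along local parameter sequences, under the tuning conditions that yield the oracle property.

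## 1 Introduction

When a regression model is fitted in several strata of a population, separate fits are noisy and a pooled fit hides real differences. Fusion penalties offer a compromise. They originate in the Fused-Lasso of Tibshirani et al. (2005), and were applied to stratified data by Gertheiss and Tutz (2012) and by Viallon, Lambert-Lacroix, Höfling and Picard (2013). In the joint modeling framework of the latter paper, the copies of each coefficient are connected by a clique, or by a star when there is a reference stratum. Its authors prove oracle properties under the adaptive weights of Zou (2006). Their simulations favor adaptive weights, relaxation in the sense of Meinshausen (2007), or both, over the raw penalty. They also argue that, since the penalty pushes towards homogeneity, the heterogeneity that remains can be attributed to the data.

This argument suggests a question: *can the fused fit be much more heterogeneous than the separate fits it combines?* With one coefficient per stratum it cannot, because the fused estimates stay within the range of the separate ones. With several correlated coefficients some overshoot is expected, since even a matrix-weighted average of two vectors can leave their coordinatewise range (Chamberlain and Leamer, 1976). The issue is whether such overshoots accumulate over many well-conditioned strata.

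Later work on joint modeling addresses other questions. Tang and Song (2016) and Ollier and Viallon (2017) study recovery of the pattern of equal coefficients. Li and Li (2026) obtain minimax Frobenius rates for the unweighted clique, as well as bounds for individual strata when most strata share one coefficient vector. Duan and Wang (2023) give guarantees for every stratum under a different penalty, which shrinks whole vectors towards a prototype. The concern that shrinkage may harm individual components goes back to Efron and Morris (1972). We know of no earlier result on the growth of the overshoot with $C$. An elementary least-squares argument bounds it by a multiple of $\sqrt C$.

Our methods have antecedents elsewhere. Aminzare and Sontag (2013) showed that contraction in a diagonally weighted $\ell_q$ norm survives diffusive coupling on a graph, and our admissibility condition is the linear, non-strict form of their hypothesis. For a single Gram matrix, our dominance condition is the walk-summability of Malioutov, Johnson and Willsky (2006). The exponent $q_*$ is analogous to the integrability exponent of Meyers (1963) for elliptic equations, and our extremal configurations are in the spirit of the staircase laminates of Faraco (2003). What we add is a bound at the critical exponent, a matching construction, and its realization by the estimators actually used in joint modeling.

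Section 2 describes the estimators. The results are stated in Section 3, illustrated in Section 4 and discussed in Section 5. Proofs are in the Appendix.

## 2 Joint modeling with the Generalized Fused-Lasso

### 2.1 Model and loss function

There are $C\ge2$ strata with sizes $n_c$ and total size $n$. Each has $p$ coefficients, intercept included. In the linear model, let $Z_c$ be the design matrix of stratum $c$, let $A_c=Z_c^TZ_c/n_c$, and let $y_c\in\mathbb R^p$ be the least-squares estimate from that stratum alone. We make one standing assumption.

- **A.** Every $A_c$ belongs to a fixed nonempty compact set $\mathcal A$ of symmetric positive definite $p\times p$ matrices.

A design common to all strata corresponds to $\mathcal A=\{A\}$. The strata are *balanced* if all $n_c$ are equal.

### 2.2 Penalties and relaxation

Given $\lambda\ge0$ and weights $w_{cc'j}=w_{c'cj}\ge0$, let $\hat b\in\mathbb R^{C\times p}$ be the unique minimizer of

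$$
Q(b)=\frac12\sum_c n_c(b_c-y_c)^TA_c(b_c-y_c)+\lambda\sum_j\sum_{c<c'}w_{cc'j}|b_{cj}-b_{c'j}|. \tag{1}
$$

The first term is the squared error loss, up to a constant. To isolate the effect of fusion, we omit the Lasso penalty on the coefficients themselves until Theorem 5.

Pairs with positive weight are *edges*. In the *clique* all pairs are edges, and in the *star* only the pairs $\{1,c\}$ are. *Raw* weights equal $1$ on edges. *Adaptive* weights equal $|y_{cj}-y_{c'j}|^{-\gamma}$ on edges, with $\gamma>0$ fixed.

Given a partition of the strata into *blocks* for each column $j$, let $V$ be the space of arrays that are constant on every block. Write $\Pi y$ for the minimizer of the first term of (1) over $V$. The *relaxed* estimate is $\Pi y$ when the blocks are the connected components formed by the edges with $\hat b_{cj}=\hat b_{c'j}$.

By a *fused estimate* we mean either $\hat b$, for any $\lambda$ and $w$, or $\Pi y$, for any partitions.

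### 2.3 The amplification factor

We measure the heterogeneity of an array by

$$
H(b)=\max_j\max_{c,c'}|b_{cj}-b_{c'j}|.
$$

For a given procedure returning $b$, the *amplification factor* is

$$
\Lambda(C)=\sup H(b)/H(y).
$$

The supremum is over balanced strata with $A_c\in\mathcal A$, over $\lambda>0$, and over arrays $y$ with distinct entries in each column. For the clique and the star, the ratio tends to $1$ as $\lambda\to0$ and vanishes for large $\lambda$.

## 3 Theoretical results

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms on $\mathbb R^p$, and $t^{\langle r\rangle}=\operatorname{sign}(t)|t|^r$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\mathcal A$ and, where relevant, on $\gamma$.

Two characteristics of $\mathcal A$ are needed. The first is

$$
\rho=\inf_{v\in(0,\infty)^p}\ \max_{A\in\mathcal A}\ \max_j\ \frac{\sum_{k\ne j}|A_{jk}|v_k}{A_{jj}v_j}.
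$$

Thus $\rho<1$ means that one rescaling of the covariates makes all matrices of $\mathcal A$ strictly diagonally dominant.

For the second, call $q\ge2$ *admissible* if there is $d\in(0,\infty)^p$ such that

$$
\sum_j d_j\,u_j^{\langle q-1\rangle}(Au)_j\ge0\qquad\text{for all }u\in\mathbb R^p,\ A\in\mathcal A. \tag{2}
$$

Let $q_*$ be the supremum of the admissible exponents.

**Proposition 1.** *We have $q_*>2$, and $q_*<\infty$ if and only if $\rho>1$. In that case $q_*$ is admissible, and there are nonzero vectors $u^1,\dots,u^I$ and matrices $A^1,\dots,A^I\in\mathcal A$, with $1\le I\le p+1$, such that*

$$
\sum_{i=1}^I (u^i_j)^{\langle q_*-1\rangle}(A^iu^i)_j=0\qquad\text{for every }j. \tag{3}
$$

Inequality (2) drives the upper bound and identity (3) the lower bound. Let $\mu_j$ be the midpoint of the range of column $j$ of $y$, and put $\pi(S)=\sum_{c\in S}n_c/n$.

**Theorem 2.** *For arbitrary stratum sizes, every fused estimate $b$ satisfies the following.*

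1. *If $\rho<1$, then $|b_c-\mu|_\infty\lesssim H(y)$ for all $c$.*
2. *If $\rho=1$, then $|b_c-\mu|_\infty\lesssim\{1+\log(n/n_c)\}H(y)$ for all $c$.*
3. *If $\rho>1$, then $\pi\{c:|b_c-\mu|_\infty>tH(y)\}\lesssim t^{-q_*}$ for all $t>0$. In particular, $|b_c-\mu|_\infty\lesssim(n/n_c)^{1/q_*}H(y)$.*

These bounds are deterministic, so they cover graphs, weights and tuning parameters chosen from the data. Our main result is that the standard refinements of the clique penalty attain the last bound.

**Theorem 3.** *Suppose that $\rho>1$ and fix $\gamma>0$. For each of the adaptive clique, the relaxed adaptive clique and the relaxed raw clique,*

$$
\Lambda(C)\asymp C^{1/q_*}.
$$

The remaining procedures of Section 2.2 behave differently.

**Proposition 4.** *Whatever the value of $\rho$, we have $H(b)\lesssim H(y)$ for*

1. *the unrelaxed raw clique, with balanced strata;*
2. *the star, relaxed or not, with arbitrary weights and stratum sizes.*

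Theorem 3 takes a supremum over $\lambda$ and $y$. We now show that the phenomenon also occurs in correctly specified models with a prescribed tuning sequence.

Fix $C$ and let $n\to\infty$ with balanced strata. Consider either the logistic model, or the linear model with i.i.d. centered errors of finite variance. Let $J_c$ be the logistic or squared error loss of stratum $c$, and let $\tilde\beta_c$ be its minimizer. The Adaptive Generalized Fused-Lasso $\hat\beta$ minimizes

$$
\sum_cJ_c(\beta_c)+\lambda_n^{(1)}\sum_{c,j}\frac{|\beta_{cj}|}{|\tilde\beta_{cj}|^{\gamma}}+\lambda_n^{(2)}\sum_j\sum_{c<c'}\frac{|\beta_{cj}-\beta_{c'j}|}{|\tilde\beta_{cj}-\tilde\beta_{c'j}|^{\gamma}},
$$

where intercepts may be left out of the first penalty. Fix $\beta^0\in\mathbb R^p$ with no zero entry, and consider the following conditions.

- **B1.** The covariates are nonrandom and bounded, and $\nabla^2J_c(\beta^0)/n_c\to A_c$ for each $c$.
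- **B2.** $\lambda_n^{(m)}/\sqrt n\to0$ and $\lambda_n^{(m)}n^{(\gamma-1)/2}\to\infty$ for $m=1,2$.

B2 is the tuning condition in the oracle theorem of Viallon et al. (2013).

**Theorem 5.** *Suppose that $\rho>1$. For every $C$ there are $A_1,\dots,A_C\in\mathcal A$ with the following property. For any designs and tuning sequences satisfying B1 and B2, there is a sequence of true parameters $\beta^*$, with $\beta_c^*\to\beta^0$ for all $c$, along which $H(\tilde\beta)/H(\beta^*)\to1$ in probability, while*

$$
H(\hat\beta)\gtrsim C^{1/q_*}H(\beta^*)
$$

*with probability tending to one.*

Oracle properties are known not to hold uniformly in the parameter (Pötscher and Schneider, 2009). Here the failure is an exaggeration of differences that the separate fits estimate with vanishing relative error.

## 4 Examples

**A common design.** If $\mathcal A=\{A\}$, the Collatz–Wielandt formula identifies $\rho$ with the largest eigenvalue of the matrix with zero diagonal and off-diagonal entries $|A_{jk}|/\sqrt{A_{jj}A_{kk}}$. For $k$ centered covariates with common correlation $r\in(0,1)$, this gives $\rho=(k-1)r$. Three covariates with correlation above $1/2$ therefore suffice for polynomial amplification.

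The joint modeling simulations of Viallon et al. (2013) use the covariance matrix $(2^{-|j-k|})$ with 20 covariates. For that matrix, $\rho$ is at least the average off-diagonal row sum, which exceeds $1.8$.

**Simple regression.** Take an intercept and one covariate, with variance $1$ in each stratum and stratum mean $\tau\in[-\tau_0,\tau_0]$. The Gram matrices are

$$
\begin{pmatrix}1&\tau\\ \tau&1+\tau^2\end{pmatrix},\qquad\text{so that}\qquad \rho^2=\tau_0\max_{0\le\tau\le\tau_0}\frac{\tau}{1+\tau^2}.
$$

For the procedures of Theorem 3, amplification is bounded if $\tau_0<2$ and polynomial if $\tau_0>2$.

**Bounded condition number.** Here the exponent has a geometric description.

**Proposition 6.** *Let $p\ge2$ and $\kappa>1$, and let $\mathcal A$ consist of all symmetric matrices with eigenvalues in $[1,\kappa]$.*

1. *An exponent $q$ is admissible if and only if, for every $u\ne0$, the cosine of the angle between $u$ and $(u_j^{\langle q-1\rangle})_j$ is at least $(\kappa-1)/(\kappa+1)$.*
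2. *The sign of $\rho-1$ is that of $\kappa-(\sqrt p+1)/(\sqrt p-1)$.*
3. *If $p=2$ and $\kappa=17+12\sqrt2$, then $q_*=4$.*
4. *For fixed $\kappa$, we have $q_*\to2$ as $p\to\infty$.*

The elementary exponent $1/2$ is thus never attained for fixed $p$, but it is approached with many covariates, however close $\kappa$ is to $1$.

## 5 Discussion

Informally, the mechanism is a relay. If coefficient $k$ of a stratum is displaced by $\Delta$ through fusion with a larger group, a free coefficient $j$ compensates by $-A_{jk}\Delta/A_{jj}$. A smaller group that is fused to this stratum in column $j$ inherits the new displacement and passes it on. When $\rho>1$, displacements can grow geometrically while group sizes shrink geometrically.

The raw clique stops the relay because a penalty strong enough to sustain it would pool all strata. Adaptive weights and relaxation remove this protection. A practical check is to compare the range of each fused coefficient with the range of the separate fits.

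Our lower bounds describe worst cases. They do not show that amplification is typical, or that it occurs when $\lambda$ is selected by BIC. The constants are not optimized, so no conclusion follows for a study with only a few strata. On the boundary $\rho=1$ we prove only the logarithmic upper bound, and the exact order there is left open.

## 6 Appendix

Let all eigenvalues of matrices in $\mathcal A$ lie in $[a,a']$ with $a>0$, and put $\kappa=a'/a$. For arrays, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. The operator $\mathbf A$ acts by $(\mathbf Ab)_c=A_cb_c$, and $\mathrm E$ denotes averaging over strata with respect to $\pi$.

For balanced strata we rescale $\lambda$ and take $n_c=1$. Then $\Pi$ is the orthogonal projection onto $V$ for the inner product $\langle\cdot,\mathbf A\cdot\rangle$, so $\|\Pi g\|\le\sqrt\kappa\|g\|$. We write $P$ for the Euclidean projection onto $V$, which averages over blocks.

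### 6.1 Proof of Proposition 1

For $q=2$ and $d=(1,\dots,1)$, the left side of (2) is at least $a$ on the unit sphere. Continuity and compactness give $q_*>2$.

Call $j\neq k$ *linked* if $A_{jk}\ne0$ for some $A\in\mathcal A$. All matrices of $\mathcal A$ are block diagonal along the connected components of this relation. Hence $v$ and $d$ can be normalized separately on each component.

*If $\rho\le1$, then $q_*=\infty$.* Along a minimizing sequence for $\rho$, the ratios $v_j/v_k$ and $v_k/v_j$ are bounded for linked indices. The infimum is therefore attained at some $v$. Replacing each $A$ by $\operatorname{diag}(v)A\operatorname{diag}(v)$ preserves admissibility and gives

$$
\sum_{k\ne j}|A_{jk}|\le\rho A_{jj}\qquad\text{for all }j\text{ and }A. \tag{4}
$$

By Young's inequality and symmetry,

$$
\sum_{j\ne k}|A_{jk}||u_j|^{q-1}|u_k|\le\sum_j|u_j|^q\sum_{k\ne j}|A_{jk}|\le\sum_jA_{jj}|u_j|^q.
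$$

So every $q\geq 2$ is admissible.

*If $q_*=\infty$, then $\rho\le1$.* Given an admissible $q$ with weights $d$, set $v_j=d_j^{-1/q}$ and $\tilde A_{kl}=A_{kl}v_l/v_k$. Let $R$ be the maximum of $|\tilde A_{kl}|$ over $k$, $l$ and $A$. Fix $s\in(0,1)$ and apply (2) with $u_j=v_j$ and $u_k=-s\operatorname{sign}(A_{jk})v_k$ for $k\ne j$. This gives

$$
s\sum_{k\ne j}|\tilde A_{jk}|\le A_{jj}+p^2s^{q-1}R .
$$

If $q$ is so large that $p^2s^{q-1}\le s/2$, then $R\le2a'/s$. Indeed, either $R$ is a diagonal entry, or the display applies to the row containing it. Thus $\rho\le(1+2\kappa p^2s^{q-2})/s$. Let $q\to\infty$ and then $s\to1$.

*Admissibility of a finite $q_*$.* Take admissible exponents tending to $q_*$, with weights summing to one on each component. A subsequential limit $d\ge0$ satisfies (2) at $q_*$. Suppose that $d_j>0=d_k$ for linked indices. Taking $u=e_j+te_k$ gives $A_{jj}+tA_{jk}\ge0$ for all real $t$ and all $A$, which is impossible. Hence all $d_j$ are positive.

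*Identity (3).* Put $G_q(u,A)=(u_j^{\langle q-1\rangle}(Au)_j)_j$. For $q>q_*$, the compact convex hull of $\{G_q(u,A):|u|=1,\ A\in\mathcal A\}$ contains $0$. Otherwise some $d$ would have a positive inner product with all its points. Since $G_q(e_j,A)=A_{jj}e_j$, this $d$ would be positive, and $q$ would be admissible.

By Carathéodory's theorem, $0$ is a convex combination of $p+1$ points $G_q(u^i,A^i)$. Compactness lets us pass to the limit $q\downarrow q_*$. Finally, we drop the terms with zero coefficient and absorb the other coefficients into the $u^i$ by homogeneity. ∎

### 6.2 Proof of Theorem 2

An array $b$ minimizes (1) if and only if

$$
n_c\{A_c(y_c-b_c)\}_j=\lambda\sum_{c'\ne c}w_{cc'j}s_{cc'j}\qquad\text{for all }c,j, \tag{5}
$$

for some subgradients $s_{cc'j}=-s_{c'cj}\in[-1,1]$ that equal $\operatorname{sign}(b_{cj}-b_{c'j})$ when this difference is nonzero.

Let $\varphi(u)=(\varphi_j(u_j))_j$ with each $\varphi_j$ nondecreasing. Every fused estimate satisfies

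$$
\mathrm E\,\varphi(b_c)^TA_cb_c\le\mathrm E\,\varphi(b_c)^TA_cy_c. \tag{6}
$$

For $\hat b$, multiply (5) by $\varphi_j(b_{cj})$, sum, and use $s_{cc'j}\{\varphi_j(b_{cj})-\varphi_j(b_{c'j})\}\ge0$. For $\Pi y$, equality holds because $\varphi(b)\in V$.

**Lemma 7.** *Let $\rho>1$ and $q=q_*$. Suppose that $|y_c|_\infty\le\sum_k\eta_k\mathbb 1\{c\in S_k\}$ for all $c$, where $\eta_k\ge0$. Then every fused estimate satisfies*

$$
W:=\sup_{t>0}t\,\pi\{|b_c|_\infty>t\}^{1/q}\lesssim\sum_k\eta_k\,\pi(S_k)^{1/q}.
$$

*Proof.* We split $b$ into an $\ell_q$ part and an $\ell_2$ part, as in the $K$-method of real interpolation. Take $d$ from (2), fix $t>0$, and let $\varphi_j$ be the inverse of the increasing bijection

$$
g\mapsto(g/d_j)^{\langle1/(q-1)\rangle}+t^{2-q}g .
$$

If $g=\varphi(u)$, then $u=v+t^{2-q}g$ with $g_j=d_jv_j^{\langle q-1\rangle}$. By (2), $g^TAv\ge0$, so

$$
g^TAu\ge a\,t^{2-q}|g|^2 .
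$$

Since $|v_j|\le|u_j|$, we have $|g|\lesssim|u|_\infty^{q-1}$. If $|u_j|>t$, then $|v_j|>t/2$ or $t^{2-q}|g_j|>t/2$, and in both cases $|g|\gtrsim t^{q-1}$. Therefore (6) yields

$$
t^q\,\pi\{|b_c|_\infty>t\}\lesssim\mathrm E\,|b_c|_\infty^{q-1}|y_c|_\infty .
$$

For any set $S$ of strata,

$$
\mathrm E\,|b_c|_\infty^{q-1}\mathbb 1_S\le\int_0^\infty(q-1)s^{q-2}\min\{\pi(S),W^qs^{-q}\}\,ds=qW^{q-1}\pi(S)^{1/q}.
$$

Taking the supremum over $t$ gives $W^q\lesssim W^{q-1}\sum_k\eta_k\pi(S_k)^{1/q}$. The claim follows because $W$ is finite. ∎

The class of fused estimates is preserved by subtracting a common vector from all strata, by multiplying the data by a positive number, and by rescaling covariates. If $H(y)=0$, then $b=y$. It thus suffices to bound $|b_c|_\infty$ when $\|y\|_\infty\le1$.

Part 3 is Lemma 7 with a single set containing all strata. For balanced strata, the same lemma gives, for all partitions,

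$$
\|\Pi g\|_\infty\lesssim C^{1/q_*}\|g\|_\infty. \tag{7}
$$

For parts 1 and 2 we may assume (4), and we use Stampacchia's truncation method. For $s\ge0$, put $x_{cj}=\operatorname{sign}(b_{cj})(|b_{cj}|-s)_+$. The entries of $b-x$ are bounded by $s$, and equal $s\operatorname{sign}(x_{cj})$ wherever $x_{cj}\ne0$. Hence (4) and (6) give

$$
a\,\mathrm E|x_c|^2\le\{1+\rho-s(1-\rho)\}\,\mathrm E\sum_j(A_c)_{jj}|x_{cj}|.
$$

If $\rho<1$, then $x=0$ for $s=(1+\rho)/(1-\rho)$, which proves part 1.

If $\rho=1$, the function $\psi(s)=\mathrm E|x_c|^2$ satisfies

$$
\psi(s)\le2\kappa\,\mathrm E\sum_j|x_{cj}|=-\kappa\psi'(s).
$$

The Cauchy–Schwarz inequality also gives $\psi(0)\le4\kappa^2p$. So $\psi(s)\le4\kappa^2p\,e^{-s/\kappa}$. If $|b_c|_\infty=s+1$, then $\psi(s)\ge n_c/n$, which proves part 2. ∎

### 6.3 Proof of Theorem 3

The upper bound follows from Theorem 2. Since $\Lambda(C)\ge1$, it suffices to prove the lower bound for large $C$. Put $q=q_*$. Steps 1 to 3 construct partitions and a bounded array $x$ for which $\Pi x$ is large. Steps 4 to 6 make the penalties fuse these partitions.

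**Step 1: the configuration.** Take the family in (3), scaled so that $\max_{i,j}|u^i_j|=1/2$. Put $N=\lfloor C/(2I)\rfloor$ and $r_\ell=(N/\ell)^{1/q}$ for $1\le\ell\le N$. Index $2IN$ strata by $c=(i,\ell,\pm)$, and set

$$
A_c=A^i,\qquad \xi_c=\pm r_\ell u^i .
$$

The remaining strata get $\xi_c=0$ and any matrix of $\mathcal A$. Counting gives

$$
\pi\{|\xi_c|_\infty>t\}\le t^{-q}\qquad(t>0). \tag{8}
$$

Let $M$ be a large integer, to be fixed in Step 2. Until then, implied constants do not depend on $M$. Let $K$ be the largest integer such that $T=2^K$ satisfies $MT^q\le N$. Divide the real line into the following *cells*:

- the central cell $[-1,1]\setminus\{0\}$;
- the cell $\{0\}$;
- for $0\le k<K$, the $m_k=M\min(k+1,K-k)^2$ equal half-open subintervals of $(2^k,2^{k+1}]$, and their negatives;
- the outer cell $\{t:|t|>T\}$.

Two strata belong to the same block of column $j$ if their values $\xi_{cj}$ lie in the same cell. This defines $V$, $P$ and $\Pi$.

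Exchanging $(i,\ell,+)$ and $(i,\ell,-)$ preserves the matrices and permutes the blocks. Call an array *odd* if this exchange changes its sign. The operators $\mathbf A$, $P$ and $\Pi$ map odd arrays to odd arrays.

Decompose $\xi=x+\bar\xi+e+f$ entry by entry, as follows.

- An entry with $|\xi_{cj}|\le1$ is assigned to $x$.
- An entry with $|\xi_{cj}|>T$ is assigned to $f$.
- For any other entry, $\bar\xi_{cj}$ is the endpoint of its cell farthest from zero, and $e_{cj}=\xi_{cj}-\bar\xi_{cj}$.

All unassigned entries are zero. Thus $\bar\xi\in V$, the array $x$ is odd, and $\|x\|_\infty\le1$.

**Step 2: $\Pi x$ is large.** We first show that $\xi$ is nearly orthogonal to $V$. The sums of $\mathbf A\xi$ over the central, zero and outer blocks vanish by oddness. Consider a cell $(\alpha,\alpha']\subset(2^k,2^{k+1}]$. The sum of $\mathbf A\xi$ over its block in column $j$ is

$$
\sum_{i:\,u^i_j\ne0}\operatorname{sign}(u^i_j)(A^iu^i)_j\sum_{\ell=1}^N r_\ell\,\mathbb 1\{r_\ell|u^i_j|\in(\alpha,\alpha']\}.
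$$

As a function of real $\ell\in(0,N]$, the inner summand has total variation at most $2\alpha'/|u^i_j|$. Comparing the sum with the integral shows that the inner sum equals

$$
N|u^i_j|^{q-1}\int_\alpha^{\alpha'}qt^{-q}\,dt+O(2^k).
$$

The main terms cancel by (3). The block sum is therefore $O(2^k)$, and the same holds for negative cells by oddness. Each block contributes its squared sum, divided by its size, to $\|P\mathbf A\xi\|^2$. Hence

$$
\|P\mathbf A\xi\|^2\lesssim\sum_{k<K}m_k4^k\lesssim MT^2\le NT^{2-q}.
$$

Since $a\|\Pi\xi\|^2\le\langle\Pi\xi,\mathbf A\xi\rangle=\langle\Pi\xi,P\mathbf A\xi\rangle$, we get $\|\Pi\xi\|^2\lesssim NT^{2-q}$. Also, because $q>2$,

$$
\|f\|^2\lesssim\sum_{\ell\le NT^{-q}}(N/\ell)^{2/q}\lesssim NT^{2-q}.
$$

Consequently,

$$
\Pi x=-\bar\xi-\Pi e+\zeta,\qquad\text{where }\zeta=\Pi\xi-\Pi f\text{ and }\|\zeta\|^2\lesssim NT^{2-q}. \tag{9}
$$

Put $t=T/M$, which is at least $1$ for large $C$, and $\Gamma=Nt^{-q}\ge M^{q+1}$. We count three sets of strata.

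- By (9), at most $O(M^{2-q}\Gamma)$ strata have $|\zeta_c|_\infty>t$.
- We have $|e_c|_\infty\le\sum_k(2^k/m_k)\mathbb 1\{|\xi_c|_\infty>2^k\}$ and $\sum_k1/m_k\le4/M$. By (8) and Lemma 7, at most $O(M^{-q}\Gamma)$ strata have $|(\Pi e)_c|_\infty>t$.
- Choose $i,j$ with $|u^i_j|=1/2$. Each stratum $(i,\ell,+)$ with $3t\le r_\ell/2\le T$ has $|\bar\xi_c|_\infty\ge3t$. There are at least $\{6^{-q}-(2M)^{-q}\}\Gamma-1$ such strata.

Fix $M$, depending only on $\mathcal A$, so large that the third count exceeds the sum of the first two. Then (9) gives $\|\Pi x\|_\infty\ge t$. Since $\Pi x$ is odd and $T>(N/M)^{1/q}/2$,

$$
H(\Pi x)\gtrsim C^{1/q}. \tag{10}
$$

**Step 3: sizes of the blocks.** Call a block, in any column, *heavy* if it contains a stratum $c$ with $x_c\ne0$. In particular, central blocks are heavy. We claim that every heavy block has $\gtrsim C$ elements.

If $c=(i,\ell,\pm)$ has $x_c\ne0$, then $r_\ell$ is at most the reciprocal of the smallest nonzero $|u^i_j|$. So $|\xi_c|_\infty\lesssim1$. For large $C$, there are three possibilities in each column $j$.

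- If $\xi_{cj}=0$, the block of $c$ contains all strata of type $i$.
- If $\xi_{cj}$ is in the central cell, the block contains all strata of type $i$ with $r_\ell\le2$.
- Otherwise $|\xi_{cj}|$ lies in a cell $(\alpha,\alpha']$ with $\alpha'\lesssim1$ and $\alpha'-\alpha\gtrsim1$. The block then has at least $N|u^i_j|^q(\alpha^{-q}-\alpha'^{-q})-1$ elements.

This proves the claim. Since $\Pi g$ is constant on blocks, it follows that, for every array $g$,

$$
|(\Pi g)_c|\lesssim\|\Pi g\|/\sqrt C\lesssim\|g\|_\infty\qquad\text{whenever }x_c\ne0. \tag{11}
$$

Next, number the cells $1,2,\dots$ in the order listed in Step 1, with $k$ increasing. Let $\nu_{cj}$ be the number of the cell containing $\xi_{cj}$. Cells at level $k$ have numbers at most $3+2M(k+1)^3$, where the outer cell is given level $K$. By (8),

$$
\sum_c\nu_{cj}^{2\gamma}\lesssim C\sum_{k\ge0}(k+1)^{6\gamma}2^{-kq}\lesssim C. \tag{12}
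$$

**Step 4: an optimality certificate.** Let $b\in V$. Choose subgradients $s_{cc'j}$ at $b$ for the pairs in different blocks, and set

$$
F_{cj}=\lambda\sum_{c'\text{ outside the block of }c}w_{cc'j}s_{cc'j},\qquad h=\mathbf A(y-b)-F .
$$

Suppose that $Ph=0$, or equivalently that $b=\Pi(y-\mathbf A^{-1}F)$. Suppose also that

$$
|h_{cj}-h_{c'j}|\le\lambda w_{cc'j}|B| \tag{13}
$$

for all distinct $c,c'$ in a common block $B$ of column $j$. Then $b=\hat b$. Indeed, taking $s_{cc'j}=(h_{cj}-h_{c'j})/(\lambda w_{cc'j}|B|)$ within blocks verifies (5). This choice of subgradients is familiar from convex clustering (Panahi et al., 2017), and it applies to any partitions.

**Step 5: adaptive weights.** Put $z_{cj}=1/\nu_{cj}$, so that $z\in V$. We choose a large constant $D$, then a small constant $\varepsilon\le1/8$ with $\theta:=D\varepsilon^\gamma\le1$, and finally $\delta\in(0,\theta\varepsilon]$, which may depend on $C$. Let $y$ be any array with distinct entries in each column such that $\|y-z-\varepsilon x\|_\infty\le\delta$. Take $\lambda=D\varepsilon^{1+\gamma}/C$. Note that $H(y)\le2$.

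The array $z+\varepsilon x$ lies within $1/8$ of $1$ on central blocks, and equals $1/\nu_{cj}\le1/2$ elsewhere. For small $\delta$, strata in different blocks of column $j$ therefore satisfy $|y_{cj}-y_{c'j}|\ge1/(4\nu_{c'j}^2)$.

Let $b$ minimize $Q$ over $V$. Its optimality conditions provide $F$ and $h$ as in Step 4, with $Ph=0$. By (12),

$$
\|F\|_\infty\lesssim\lambda C=\theta\varepsilon .
$$

We check (13). Since

$$
y-b=(y-z)-\Pi(y-z)+\Pi\mathbf A^{-1}F,
$$

inequality (11) gives $|h_c|\lesssim\varepsilon$ on central blocks, with a constant independent of $D$ and $\varepsilon$. On such a block, $w_{cc'j}\ge(4\varepsilon)^{-\gamma}$ and $|B|\gtrsim C$, so the right side of (13) is $\gtrsim D\varepsilon$. A large $D$ thus ensures (13) there. On all other blocks, $w_{cc'j}\ge(2\delta)^{-\gamma}$, while $h$ stays bounded as $\delta\to0$. So (13) holds for small $\delta$, and $b=\hat b$.

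By (7),

$$
\|\hat b-z-\varepsilon\Pi x\|_\infty=\|\Pi(y-z-\varepsilon x-\mathbf A^{-1}F)\|_\infty\lesssim\theta\varepsilon C^{1/q}.
$$

The relaxed estimate is $\Pi'y$, where $\Pi'$ projects onto the space $V'$ defined by the equalities within the columns of $\hat b$. Since $\hat b\in V'\subset V$, we have $\hat b=\Pi'(y-\mathbf A^{-1}F)$. By (7) again, $\|\Pi'y-\hat b\|_\infty\lesssim\theta\varepsilon C^{1/q}$.

Choose $\varepsilon$ so that $\theta$ is a sufficiently small constant. As $H(z)\le1$, it follows from (10) that both $H(\hat b)$ and $H(\Pi'y)$ are $\gtrsim C^{1/q}$ for large $C$.

**Step 6: raw weights with relaxation.** The array $P\mathbf Ax$ belongs to $V$, is odd and bounded, and is supported on heavy blocks. By Step 3 there are $O(1)$ such blocks. It is therefore a combination, with bounded coefficients, of $O(1)$ arrays $\chi$ of the following form: $\chi$ equals $1$ on a heavy block $B$, equals $-1$ on its mirror image $B'\ne B$ in the same column, and vanishes elsewhere. Since $\Pi x=\Pi\mathbf A^{-1}P\mathbf Ax$ and $H$ is a seminorm, (10) shows that one of these arrays satisfies

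$$
H(\Pi\mathbf A^{-1}\chi)\gtrsim C^{1/q}.
$$

Choose $z^+\in V$ with entries in $[0,1]$ and distinct values on distinct blocks, such that $B$ and $B'$ carry the largest and second largest values of their column. Obtain $z^-$ by exchanging these two values. Take $\lambda=1/C$ and set

$$
F^\pm_{cj}=\frac1C\sum_{c'}\operatorname{sign}(z^\pm_{cj}-z^\pm_{c'j}),\qquad y^\pm=z^\pm+\mathbf A^{-1}F^\pm .
$$

Then $H(y^\pm)\lesssim1$ and $F^+-F^-=(2|B|/C)\chi$. Since $|B|\gtrsim C$, we have $H(\Pi y^\pm)\gtrsim C^{1/q}$ for at least one sign, which we fix.

For $y$ near $y^\pm$, the array $b=\Pi(y-\mathbf A^{-1}F^\pm)$ is near $z^\pm$, so it orders the blocks strictly in the same way. Moreover, $h=\mathbf A(y-b)-F^\pm$ is near zero. By Step 4, $b=\hat b$, and the relaxed estimate is exactly $\Pi y$. Choosing such a $y$ with distinct entries completes the proof. ∎

### 6.4 Proof of Proposition 4

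After translation and scaling, it suffices to bound $b$ when all $|y_c|\le1$.

*The raw clique.* The pooled fit $\bar b=(\sum_cA_c)^{-1}\sum_cA_cy_c$ is bounded. The vectors $h_c=A_c(y_c-\bar b)$ sum to zero, and their entries are bounded by a constant $h_0$. If $\lambda C\ge2h_0$, Step 4 above, with a single block in each column, shows that $\hat b_c=\bar b$ for all $c$. If $\lambda C<2h_0$, then (5) gives $|A_c(y_c-\hat b_c)|_\infty\le2h_0$.

*The star.* Put $g_c=A_c(y_c-b_c)$. We have

$$
\sum_cn_cg_c=0,\qquad g_{cj}(b_{cj}-b_{1j})\ge0\quad\text{for all }c,j. \tag{14}
$$

For $\hat b$, this follows from (5). For the relaxed estimate, the first identity holds because $V$ contains the arrays that are constant across strata. The second holds because, for $c\ne1$, either $b_{cj}=b_{1j}$ is imposed or $g_{cj}=0$.

Let $L=3\kappa\sqrt p$, and suppose that $|b_1|_\infty>L^p$. For some $s\in\{1,L,\dots,L^{p-1}\}$, no $|b_{1j}|$ lies in $(s,Ls]$. Put

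$$
\sigma_c=\sum_{j:\,|b_{1j}|>Ls}g_{cj}b_{1j}.
$$

If $|b_c|\le Ls$, then $b_{cj}-b_{1j}$ and $b_{1j}$ have opposite signs in each term, so $\sigma_c\le0$ by (14). If $|b_c|>Ls$, which includes $c=1$, then (14) gives

$$
\sigma_c\le g_c^Tb_c+\sqrt p\,s|g_c|\le|b_c|\,(3\sqrt p\,a's-a|b_c|)<0 .
$$

This contradicts $\sum_cn_c\sigma_c=0$. Hence $|b_1|_\infty\le L^p$. Finally, $g_c^T(b_c-b_1)\ge0$ implies $|b_c-b_1|\le\kappa|y_c-b_1|$. ∎

### 6.5 Proof of Theorem 5

By Theorem 3, there are $A_1,\dots,A_C$, an array $y$ with distinct entries in each column, and $\lambda>0$ such that the adaptive clique satisfies $H(\hat b)\gtrsim C^{1/q_*}H(y)$. Let $Q$ be the corresponding criterion (1) with unit stratum sizes. Set

$$
\varepsilon_n=\left(\frac{\lambda_n^{(2)}}{\lambda n_1}\right)^{1/(1+\gamma)},\qquad\beta_c^*=\beta^0+\varepsilon_ny_c .
$$

By B2, $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. The score at $\beta^*$ is centered with variance $O(n)$. A Taylor expansion and B1 therefore give, for each fixed $b$,

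$$
\frac{J_c(\beta^0+\varepsilon_nb_c)-J_c(\beta^*_c)}{n_1\varepsilon_n^2}\ \xrightarrow{\ P\ }\ \frac12(b_c-y_c)^TA_c(b_c-y_c).
$$

We use the following standard fact (Newey and McFadden, 1994, Theorem 2.7). If random convex functions on a Euclidean space converge pointwise in probability to a nonrandom function with a unique minimizer, then their minimizers exist with probability tending to one and converge to it in probability.

Applied to the losses, this gives $(\tilde\beta-\beta^0)/\varepsilon_n\to y$. Consequently, the fusion penalty at $\beta^0+\varepsilon_nb$, divided by $n_1\varepsilon_n^2$, converges in probability to the penalty in $Q(b)$.

The Lasso weights are $O_P(1)$ because $\beta^0$ has no zero entry. The change in the Lasso penalty between $\beta^0$ and $\beta^0+\varepsilon_nb$, divided by $n_1\varepsilon_n^2$, is thus $O_P\{\lambda_n^{(1)}/(n\varepsilon_n)\}=o_P(1)$.

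The same fact now gives $(\hat\beta-\beta^0)/\varepsilon_n\to\hat b$. Hence $H(\tilde\beta)/H(\beta^*)\to1$ and $H(\hat\beta)/H(\beta^*)\to H(\hat b)/H(y)$ in probability. ∎

### 6.6 Proof of Proposition 6

The matrices of $\mathcal A$ are $\{(\kappa+1)\mathrm{Id}+(\kappa-1)S\}/2$, with $S$ symmetric and of operator norm at most one. Choosing a reflection for $S$ shows that

$$
\min_{A\in\mathcal A}g^TAu=\tfrac12\{(\kappa+1)g^Tu-(\kappa-1)|g||u|\}. \tag{15}
$$

The class is invariant under permutations of the coordinates. By averaging, we may take $d=(1,\dots,1)$ in (2) and $v=(1,\dots,1)$ in the definition of $\rho$. Part 1 then follows from (15).

For part 2, note that $A_{jj}-\sum_{k\ne j}|A_{jk}|$ is the minimum of $e_j^TAu$ over sign vectors with $u_j=1$. By (15), its minimum over $\mathcal A$ is $\{\kappa+1-(\kappa-1)\sqrt p\}/2$.

For part 3, it suffices to consider $u=(1,t)$ with $0<t\le1$. Put $\omega=t^2+t^{-2}$. At $q=4$ the squared cosine is

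$$
\frac{(1+t^4)^2}{(1+t^2)(1+t^6)}=\frac{\omega^2}{(\omega+2)(\omega-1)}.
$$

Its minimum is $8/9$, attained at $\omega=4$, and this equals $\{(\kappa-1)/(\kappa+1)\}^2$. At the minimizing $t<1$, the angle increases strictly with $q$. Hence $q_*=4$.

For part 4, fix $q_0>2$ and $L>0$, and take $u=(1,s,\dots,s)$ with $s=L/\sqrt{p-1}$. For large $p$ and all $q\ge q_0$, the cosine is at most $\{1+(p-1)s^{q_0}\}/\sqrt{1+L^2}$. This tends to $1/\sqrt{1+L^2}$, which is below $(\kappa-1)/(\kappa+1)$ for large $L$. So $q_*\le q_0$ for all large $p$. ∎
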